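# Noise Limits of Inverter Frequency Control: When Droop Is Optimal Among All Causal Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters that regulate grid frequency act on noisy measurements. We ask how small any controller can make the resulting frequency fluctuations. Our model has swing dynamics with heterogeneous buses, idle turbines, white power fluctuations, and white frequency measurement noise. We prove a lower bound on frequency variance for every smooth Lipschitz power flow law and every causal controller, including centralized nonlinear ones. A corresponding bound holds for decentralized controllers of limited incremental gain.

On lossless networks, and for a damping-weighted variance, locally tuned droop meets these bounds within the factor $(1+\kappa)/(2\sqrt\kappa)$. Here $\kappa$ is the ratio of the largest to the smallest bus noise temperature. The factor is sharp and independent of network size and topology. On a loaded AC network, the guarantee for droop runs until the angles leave the synchronous region, and the comparison has an error that decays with the mean horizon.

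Droop is therefore optimal when $\kappa=1$, which includes the proportional setting of Jiang, Pates and Mallada. It then also minimizes the variance of every linear combination of bus frequencies in the linearized network. In the AC network, it has the best small-noise exponent for frequency or angle limit violations among controllers that hold the operating point. Finally, while angle differences stay bounded, dynamic droop (iDroop) approaches the same variance guarantee with any prescribed positive steady-state droop gains.

## I. Introduction

A rotating mass resists a power imbalance without measuring anything. An inverter that is to replace it by frequency feedback must first detect the imbalance, and it injects its measurement errors into the grid. How much of the lost inertia can be recovered by control therefore depends on what any controller can achieve from noisy data.

The usual way to study this question is to fix a control law and optimize its parameters on a linearized network [1]–[4]. Jiang, Pates and Mallada [1] compared droop control (DC), virtual inertia (VI), and dynamic droop (iDroop) in this way, assuming that bus parameters and noise levels scale with machine ratings. They showed that ideal VI has unbounded frequency variance and found the best tuning within the iDroop family. Later work developed frequency shaping [5] and bus-level Nadir assessment [6]. A comparison of this kind does not tell us whether communication, a network model, or deliberate use of the nonlinear power flows could do much better.

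Several results address optimality more directly. Structured $\mathcal H_2$ problems for linear lossless and uniformly damped networks have analytical solutions [7], [8]. A single bus is equivalent to a feedback-cooled Brownian particle, for which the optimal gain follows from the Kalman–Bucy filter and is linked to the second law of thermodynamics with information [9], [10]. That gain is the one found in [1]. Thermodynamic limits on cooling have since been extended [11], [12]. Other recent work gives computable lower bounds for sensor-based control [13] and suboptimality certificates for stochastic grid controllers [14]. We know of no earlier result that identifies an optimal controller for a nonlinear swing network with noisy measurements, or the sharp cost of tuning each bus in isolation.

We obtain both for a damping-weighted frequency variance. Each bus has a *noise temperature* $T_i$, computed from local data, and we write $\kappa=\max_iT_i/\min_iT_i$. For white noise and idle turbines, the results are as follows.

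- **A limit for every controller.** The bus variances obey an inequality whose long-run form does not involve the network (Theorem 1). It covers nonlinear and lossy power flows, all causal controllers, and, with other constants, decentralized controllers of limited gain.
- **Optimality of DC.** On lossless networks, locally tuned DC is within the factor $(1+\kappa)/(2\sqrt\kappa)$ of the optimum (Theorem 4), and this factor is sharp (Theorem 8). For loaded AC networks the statement holds until synchronism is lost, with an error of order one over the square root of the mean horizon.
- **Other metrics.** If $\kappa=1$, DC minimizes every bus variance of the linearized network simultaneously. Among controllers that hold the operating point, it also has the best small-noise exponent for limit violations in the AC network (Theorems 2, 3, 5 and 6).
- **Effort share.** As long as angle differences stay bounded, iDroop approaches the variance guarantee of DC while its steady-state gains are chosen freely (Theorem 7).

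The main bound compares the closed loop with a fictitious system in which the controller sees pure noise and the buses have negative damping. That system expands phase volume at a rate that does not depend on the power flows. Volume growth is a standard tool in data-rate theory [15]. We combine it with a change of measure whose cost is bounded by the frequency variance. The other two lower bounds adapt the path shifts of Bobrovsky and Zakai [16] and the time-reversed relaxation paths of small-noise theory [17], [18].

Section II gives the model and the metrics. Section III develops the changes of measure. Section IV derives the lower bounds, and Section V compares DC and iDroop with them. Section VI works out a two-bus example that proves sharpness. Section VII concludes.

## II. Preliminaries

### A. Power System Model

There are $n\ge2$ buses. The state $x=(\theta,\omega)\in\mathbb R^{2n}$ collects the angle and frequency deviations from an operating point. We write $|\cdot|$ for the Euclidean norm, $\|v\|_t^2:=\int_0^t|v(s)|^2\,\mathrm ds$, and $\theta_{ij}:=\theta_i-\theta_j$.

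*1) Bus Dynamics:* All signals start at zero and obey

$$
\begin{aligned}
\mathrm d\theta_i&=\omega_i\,\mathrm dt,\\
m_i\,\mathrm d\omega_i&=-\big(d_i\omega_i+p_{\mathrm e,i}(\theta)\big)\mathrm dt+\mathrm dQ_i+\sigma_i\,\mathrm dW_i,\\
\mathrm dy_i&=\omega_i\,\mathrm dt+\rho_i\,\mathrm dV_i .
\end{aligned}\tag{1}
$$

Here $m_i>0$ is the physical inertia, $d_i\ge0$ the damping, $Q_i$ the energy injected by the inverter, and $y_i$ the integrated frequency measurement. The process $B=(W,V)$ is a standard $2n$-dimensional Brownian motion, and $\sigma_i,\rho_i>0$. Let $M:=\operatorname{diag}(m_i)$.

*2) Network Dynamics:* Throughout, $p_{\mathrm e}:\mathbb R^n\to\mathbb R^n$ is continuously differentiable with bounded derivative. We call the network *lossless* if $p_{\mathrm e}=\nabla U$, where $U$ is one of the following two potentials on a connected graph with line weights $b_{ij}>0$.

**Network Dynamics 1 (Linear network).** $U(\theta)=\frac12\theta^TL\theta$, where $L$ is the weighted Laplacian.

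**Network Dynamics 2 (AC network).** For equilibrium angles with $|\theta^0_{ij}|<\pi/2$ on every line,

$$
U(\theta)=\sum_{\{i,j\}}b_{ij}\big[\cos\theta^0_{ij}-\cos(\theta^0_{ij}+\theta_{ij})-\theta_{ij}\sin\theta^0_{ij}\big].
$$

The network is *unloaded* if $\theta^0=0$. Its *synchronous region* $\Theta$ is the set where $|\theta^0_{ij}+\theta_{ij}|\le\pi/2$ on every line.

Both potentials are invariant under the rotations $\theta\mapsto\theta+c\mathbf 1$. Modulo rotations, $\Theta$ is compact, and the AC potential is strictly convex on it with minimum $U(0)=0$. The energy of a lossless network is

$$
H(x):=\tfrac12\omega^TM\omega+U(\theta).
$$

*3) Inverter Dynamics:* A *controller* is a causal Borel map $\mathcal K$ between spaces of continuous $\mathbb R^n$-valued paths, with $Q=\mathcal K(y)$. Define

$$
\nu_i^\star:=-d_i+\sqrt{d_i^2+\sigma_i^2/\rho_i^2}.
$$

Fix gains $0\le k_i\le\nu_i^\star$ such that $D_i:=d_i+k_i>0$, and let $D:=\operatorname{diag}(D_i)$.

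The class $\mathcal C(k)$ consists of the controllers with the following property. Let $y$ be continuous, and let $v$ be a $C^1$ path with $v(0)=0$ and with $v_i\equiv0$ whenever $k_i=\nu_i^\star$. Then

$$
\mathcal K(y+v)-\mathcal K(y)=\int_0^\cdot e\,\mathrm ds,\qquad \|e_i\|_t\le k_i\|\dot v_i\|_t\quad\text{for all }i,t. \tag{2}
$$

This definition covers two design problems.

- If $k=\nu^\star$, condition (2) is vacuous. Thus $\mathcal C(\nu^\star)$ contains **all controllers**. In this case it suffices that $\mathcal K$ be defined for Wiener-almost every path.
- Suppose each inverter uses only its own measurement and has incremental $\mathcal L_2$ gain at most $\bar\nu_i$ from measured frequency to power. Then the controller belongs to $\mathcal C(k)$ with $k_i=\min\{\bar\nu_i,\nu_i^\star\}$. For a stable linear inverter this gain is the $\mathcal H_\infty$ norm. A bus without an inverter has $k_i=0$.

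We compare these classes with two laws.

**Inverter Dynamics 1 (DC).** $Q_i=-k_iy_i$. This law belongs to $\mathcal C(k)$.

**Inverter Dynamics 2 (iDroop [1]).** For $\delta,r_i>0$, the transfer function from measured frequency to power is

$$
\hat c_i(s)=-\frac{k_is+\delta r_i^{-1}}{s+\delta}.
$$

It belongs to $\mathcal C(k)$ if, at each bus, $r_i^{-1}\le k_i$ or $k_i=\nu_i^\star$.

*4) Closed-loop Dynamics:* We consider controllers for which (1) has a weak solution for all $t\ge0$. The solution is unique in law on every finite interval. Indeed, $x$ is a causal functional of $(W,y)$. After normalization, $(W,y)$ solves an equation with identity diffusion and locally square-integrable drift, so Girsanov's theorem determines its law [19, Ch. 7].

**Remark 1 (Model assumptions).** With a linear network, (1) is the noise model of [1] without its proportionality conditions. As there, turbines are idle; Remark 4 restores them. Ideal VI differentiates white noise and does not define a continuous $Q$, but every proper filtered version of it is a controller in our sense. Inverters that measure line power instead of frequency are outside the model.

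### B. Performance Metrics

*1) Weighted Frequency Variance:* A *horizon* is a stopping time $\tau$ with $0<\bar\tau:=\mathbb E\tau<\infty$. Set

$$
P_i(\tau):=\frac{\mathbb E\|\omega_i\|_\tau^2}{\bar\tau},\qquad J(\tau):=\sum_iD_iP_i(\tau),\qquad \bar J:=\limsup_{t\to\infty}J(t).
$$

The weights $D_i$ are the same for all controllers being compared.

On a lossless network, a horizon is *admissible* if $U(\theta(t))\ge0$ for $t\le\tau$. Every horizon is admissible on a linear or unloaded AC network. On a loaded AC network, a horizon is admissible if it does not exceed the exit time from $\Theta$.

*2) Individual Variances:* On linear networks we also consider $\mathbb E(\ell^T\omega(t))^2$ for $\ell\in\mathbb R^n$. This includes single buses and the center of inertia. The limit of $\mathbb E|\omega(t)|^2$ is the squared $\mathcal H_2$ norm studied in [1].

*3) Limit Violations:* On an AC network, fix $\omega_{\max}>0$ and $\max|\theta^0_{ij}|<\vartheta<\pi/2$. Define

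$$
\mathcal S:=\{x:\ |\omega_i|\le\omega_{\max}\text{ at every bus},\ |\theta^0_{ij}+\theta_{ij}|\le\vartheta\text{ on every line}\}
$$

and $\Delta:=\min_{\partial\mathcal S}H$. Let $\pi_\epsilon(t)$ be the probability of leaving $\mathcal S$ by time $t$ when all $\sigma_i,\rho_i$ are multiplied by $\sqrt\epsilon$. This scaling changes neither $\nu^\star$ nor $\mathcal C(k)$.

## III. Results

This section provides the estimates behind the lower bounds. The letter $C$ denotes constants that depend only on $n$, the bus parameters, $k$, the Lipschitz constant of $p_{\mathrm e}$, and any parameters fixed in the statement. They do not depend on the controller or the horizon.

### A. Noise Temperature

Define

$$
T_i:=\frac{\sigma_i^2+k_i^2\rho_i^2}{2D_i},\qquad \beta_i:=\frac{k_i\rho_i^2}{T_i}.
$$

An isolated bus under DC has stationary variance $T_i/m_i$. We use the notation

$$
J^\star:=\sum_i\frac{D_iT_i}{m_i},\qquad \kappa:=\frac{T_{\max}}{T_{\min}},\qquad K:=\frac{1+\kappa}{2\sqrt\kappa}.
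$$

The inequality $\beta_i\le1$ is equivalent to $k_i^2+2d_ik_i\le\sigma_i^2/\rho_i^2$. Hence $0\le\beta_i\le1$, and $\beta_i=1$ exactly when $k_i=\nu_i^\star$. In that case $T_i=\rho_i^2\nu_i^\star$.

**Remark 2 (Proportional systems).** Assumptions 1 and 2 of [1] give ratings $f_i$ with $m_i=f_im$, $d_i=f_id$, $\sigma_i^2=\kappa_{\mathrm p}^2f_i$, and $\rho_i^2=\kappa_\omega^2/f_i$. Then $\nu_i^\star=f_i\nu_{\mathrm o}^\star$, where $\nu_{\mathrm o}^\star:=-d+\sqrt{d^2+\kappa_{\mathrm p}^2/\kappa_\omega^2}$. Any gains proportional to $f_i$ give $\kappa=1$ and make $J$ a multiple of the mean kinetic energy. The condition $\kappa=1$ is weaker than proportionality; for instance, it places no restriction on the inertias.

**Lemma 1 (Cost at one bus).** *If $\zeta\ge0$ and $\|e\|_t\le k_i(1-\beta_i)\|v\|_t$, then*

$$
\frac{\|(d_i+D_i\zeta)v-e\|_t^2}{\sigma_i^2}+\frac{\beta_i^2\|v\|_t^2}{\rho_i^2}\le\frac{D_i(1+\zeta^2)}{T_i}\|v\|_t^2 .
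$$

*Proof.* Let $a:=1-k_i\beta_i/D_i\in[0,1]$. The definitions give

$$
d_i+k_i(1-\beta_i)=D_ia,\qquad \sigma_i^2=D_iT_i(1+a),\qquad \frac{\beta_i^2}{\rho_i^2}=\frac{D_i(1-a)}{T_i}.
$$

By the triangle inequality, the left side is at most

$$
\frac{D_i}{T_i}\left[\frac{(\zeta+a)^2}{1+a}+1-a\right]\|v\|_t^2 .
$$

Finally, $(\zeta+a)^2\le(1+a)(\zeta^2+a)$ by the Cauchy–Schwarz inequality. ∎

### B. Generic Results on Changes of Measure

For a progressively measurable, locally square-integrable process $h=(h^W,h^V)$, put

$$
\tilde B:=B+\int_0^\cdot h\,\mathrm ds,\qquad Z_t:=\exp\left(-\int_0^th^T\mathrm dB-\tfrac12\|h\|_t^2\right).
$$

Then $Z$ is a nonnegative supermartingale. If $\chi$ is measurable at time zero and $\Psi\ge0$ is a Borel functional of $\chi$ and a path on $[0,t]$, then

$$
\mathbb E\big[Z_t\Psi(\chi,\tilde B)\big]\le\mathbb E\,\Psi(\chi,B). \tag{3}
$$

To see this, switch $h$ off when its accumulated norm reaches $N$. Girsanov's theorem gives equality for the truncated process. Restrict the left side to $\{\|h\|_t<N\}$ and let $N\to\infty$.

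Whenever (2) is applied to adapted paths, we choose $e$ progressively measurable by taking limits of left difference quotients.

**Lemma 2 (Volume expansion).** *Fix $\zeta\in\mathbb R^n_{\ge0}$ and let $\lambda:=\sum_iD_i\zeta_i/m_i$. For every controller in $\mathcal C(k)$, after adjoining an independent random vector, there is a process $h$ such that*

$$
\|h\|_t\le\Big(\sum_i\frac{D_i(1+\zeta_i^2)}{T_i}\|\omega_i\|_t^2\Big)^{1/2}+C\qquad(t\ge0) \tag{4}
$$

*and, for every Borel function $\psi\ge0$,*

$$
\mathbb E\big[Z_t\psi(x(t))\big]\le e^{-\lambda(t-1)}\int_{\mathbb R^{2n}}\psi\qquad(t\ge1). \tag{5}
$$

*Proof.* Let $A:=\operatorname{diag}(D_i\zeta_i)$. Adjoin at time zero an independent vector $\chi$, uniform on $[0,1]^{2n}$. Let $\xi$ be the cubic path with $(\xi,\dot\xi)(0)=0$ and $(\xi,\dot\xi)(1)=\chi$. Define

$$
u:=M\ddot\xi-A\dot\xi+p_{\mathrm e}(\theta)-p_{\mathrm e}(\theta-\xi)\quad\text{on }[0,1],
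$$

and $u:=0$ afterwards. Then $|u|\le C$.

Set $\tilde y_i:=y_i-(1-\beta_i)\theta_i$. By (2),

$$
Q-\mathcal K(\tilde y)=\int_0^\cdot e\,\mathrm ds,\qquad \|e_i\|_t\le k_i(1-\beta_i)\|\omega_i\|_t .
$$

Choose

$$
h_i^W:=\frac{e_i-(d_i+D_i\zeta_i)\omega_i-u_i}{\sigma_i},\qquad h_i^V:=\frac{\beta_i\omega_i}{\rho_i}.
$$

Lemma 1 gives (4). With this choice $\tilde y_i=\rho_i\tilde V_i$, and (1) becomes

$$
\mathrm d\theta=\omega\,\mathrm dt,\qquad M\,\mathrm d\omega=\big(A\omega-p_{\mathrm e}(\theta)+u\big)\mathrm dt+\mathrm dF, \tag{6}
$$

where $F_i:=\mathcal K_i(\tilde y)+\sigma_i\tilde W_i$ is a causal functional of $\tilde B$ alone.

For a fixed continuous path $F$, let $\Phi^F_{s,t}$ be the flow of (6) with $u=0$. In the variables $(\theta,\omega-M^{-1}F)$, this is an ordinary differential equation with a globally Lipschitz $C^1$ vector field. Its divergence is $\operatorname{tr}(M^{-1}A)=\lambda$, because $p_{\mathrm e}$ depends only on $\theta$. By Liouville's formula, $\Phi^F_{s,t}$ is a diffeomorphism with Jacobian determinant $e^{\lambda(t-s)}$.

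The choice of $u$ makes $x-(\xi,\dot\xi)$ solve (6) without $u$ on $[0,1]$. Therefore

$$
x(t)=\Phi^F_{1,t}\big(\Phi^F_{0,1}(0)+\chi\big),\qquad t\ge1.
$$

Apply (3) to $\psi$ composed with this functional of $(\chi,\tilde B)$. On the right side of (3), $\chi$ is independent of the path that determines $F$. Integrating first over $\chi$, whose density is at most one, and changing variables gives (5). ∎

The next change of measure moves the trajectory along a prescribed path.

**Lemma 3 (Deterministic shift).** *Let $\xi:[0,t]\to\mathbb R^n$ be deterministic, $C^1$ and piecewise $C^2$, with $\xi(0)=\dot\xi(0)=0$. For a controller in $\mathcal C(k)$, set*

$$
u:=M\ddot\xi-D\dot\xi+p_{\mathrm e}(\theta+\xi)-p_{\mathrm e}(\theta).
$$

*There is a process $h$ with*

$$
\|h\|_t\le\Big(\frac2{T_{\min}}\sum_iD_i\|\dot\xi_i\|_t^2\Big)^{1/2}+\frac{\|u\|_t}{\min_i\sigma_i} \tag{7}
$$

*such that, for every Borel function $\psi\ge0$,*

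$$
\mathbb E\,\psi(x(t))=\mathbb E\big[Z_t\,\psi\big(x(t)+(\xi,\dot\xi)(t)\big)\big]. \tag{8}
$$

*Proof.* Let $x^+:=x+(\xi,\dot\xi)$ and $y_i^+:=y_i+(1-\beta_i)\xi_i$. By (2), $\mathcal K(y^+)-Q=\int e\,\mathrm ds$ with $\|e_i\|_t\le k_i(1-\beta_i)\|\dot\xi_i\|_t$. Choose

$$
h_i^W:=\frac{(d_i+D_i)\dot\xi_i-e_i+u_i}{\sigma_i},\qquad h_i^V:=-\frac{\beta_i\dot\xi_i}{\rho_i}.
$$

Lemma 1 with $\zeta=1$ gives (7). Substitution shows that $(x^+,y^+)$ solves (1) with the same controller and with $\tilde B$ in place of $B$.

Since $p_{\mathrm e}$ is Lipschitz, the right side of (7) has a deterministic bound. Hence $\tilde B$ is a Brownian motion under the probability measure with density $Z_t$. Uniqueness in law gives (8). ∎

**Lemma 4 (Reversed relaxation).** *Let the network be lossless and let $x^\dagger=(\theta^\dagger,\omega^\dagger)$. Suppose that the solution $(\phi,\dot\phi)$ of $M\ddot\phi=-D\dot\phi-\nabla U(\phi)$ from $(\theta^\dagger,-\omega^\dagger)$ tends to zero modulo rotations. Then for each $t>1$ there is a path $\xi$ as in Lemma 3, with $(\xi,\dot\xi)(t)=x^\dagger$ modulo rotations, such that as $t\to\infty$*

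$$
\sum_iD_i\|\dot\xi_i\|_t^2\le H(x^\dagger)+o(1),\qquad \|M\ddot\xi-D\dot\xi+\nabla U(\xi)\|_t=o(1).
$$

*Proof.* On $[1,t]$, put $\xi(s):=\phi(t-s)-c\mathbf 1$, where $c$ is the mean of the entries of $\phi(t-1)$. On this interval $M\ddot\xi-D\dot\xi+\nabla U(\xi)=0$. The energy balance for $\phi$ gives $\int_1^t\dot\xi^TD\dot\xi\,\mathrm ds\le H(x^\dagger)$.

On $[0,1]$, use the cubic that joins $0$ to $(\xi,\dot\xi)(1)$. This endpoint tends to zero as $t\to\infty$, so the interval contributes $o(1)$ to both quantities. ∎

## IV. The Limits of Inverter Control

We now bound each metric from below, uniformly over $\mathcal C(k)$.

### A. Weighted Frequency Variance

The first bound does not require a lossless network.

**Theorem 1 (Variance inequality).** *Fix $\zeta\in\mathbb R^n_{\ge0}$. For every controller in $\mathcal C(k)$ and every horizon,*

$$
\sum_i\frac{D_i(1+\zeta_i^2)}{2T_i}P_i(\tau)\ \ge\ \sum_i\frac{D_i\zeta_i}{m_i}-\frac C{\sqrt{\bar\tau}}. \tag{9}
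$$

*Proof.* Take $\lambda$, $h$ and $Z$ from Lemma 2. Let $G$ be $\bar\tau$ times the left side of (9), and let $S:=\|\omega\|_\tau^2$. We may assume $\bar\tau\ge1$ and $G\le\lambda\bar\tau$, since otherwise (9) holds for any $C\ge\lambda$. In particular $\mathbb ES\le C\bar\tau$.

Use the integrable function $\psi(x):=(1+|x|^2)^{-n-1}$. Optional sampling and (5) give, for $t\ge1$,

$$
\mathbb E\big[Z_\tau\mathbf 1_{\{t\le\tau\}}\psi(x(t))\big]\le\mathbb E\big[Z_t\psi(x(t))\big]\le Ce^{-\lambda t}.
$$

Multiplying by $e^{\lambda t}t^{-2}$ and integrating yields

$$
\mathbb E\Big[Z_\tau\int_1^{\max\{\tau,1\}}e^{\lambda t}t^{-2}\psi(x(t))\,\mathrm dt\Big]\le C. \tag{10}
$$

For $t\le\tau$ we have $|\theta(t)|^2\le\tau S$. On $\{\tau\ge2\}$ it follows that $\int_{\tau-1}^\tau|x|^2\,\mathrm dt\le(1+\tau)S$, and Jensen's inequality gives

$$
\int_{\tau-1}^\tau\psi(x(t))\,\mathrm dt\ge\big[(1+\tau)(1+S)\big]^{-n-1}.
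$$

Insert this in (10), and use $\mathbb EZ_\tau\le1$ for the event $\{\tau<2\}$. The result is

$$
\mathbb E\big[Z_\tau e^{\lambda\tau}(1+\tau)^{-n-3}(1+S)^{-n-1}\big]\le C. \tag{11}
$$

By (4) and Minkowski's inequality,

$$
\tfrac12\mathbb E\|h\|_\tau^2\le(\sqrt G+C)^2\le G+C\sqrt{\bar\tau}.
$$

The stochastic integral in $\log Z_\tau$ therefore has mean zero, and $\mathbb E\log Z_\tau=-\frac12\mathbb E\|h\|_\tau^2$. Taking logarithms in (11) and using concavity, we obtain

$$
\lambda\bar\tau\le\tfrac12\mathbb E\|h\|_\tau^2+(n+3)\log(1+\bar\tau)+(n+1)\log(1+\mathbb ES)+C\le G+C\sqrt{\bar\tau}.
$$

Dividing by $\bar\tau$ proves (9). ∎

**Corollary 1 (Trade-off among buses).** *For a controller in $\mathcal C(k)$, suppose that $X_i:=(m_i/T_i)\limsup_{t\to\infty}P_i(t)$ is finite for all $i$. Then every $X_i$ is positive, and*

$$
\sum_i\frac{D_i}{m_i}\Big(X_i-\frac1{X_i}\Big)\ge0 .
$$

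*Proof.* Theorem 1 gives $\sum_i(D_i/m_i)\big[(1+\zeta_i^2)X_i-2\zeta_i\big]\ge0$ for all $\zeta\ge0$. Letting one $\zeta_i$ grow rules out $X_i=0$. Now take $\zeta_i=1/X_i$. ∎

Thus no combination of network and controller in $\mathcal C(k)$ makes every bus quieter than it would be in isolation under DC.

**Corollary 2 (Lower bound on the weighted variance).** *For every controller in $\mathcal C(k)$ and every horizon,*

$$
J(\tau)\ge J^\star\Big(\frac1K-\frac C{\sqrt{\bar\tau}}\Big). \tag{12}
$$

*Proof.* Let $\mu:=2T_{\min}T_{\max}/(T_{\min}+T_{\max})$, so that $\mu<2T_{\min}$. Choose $\zeta_i:=\sqrt{2T_i/\mu-1}$. The left side of (9) is then $J(\tau)/\mu$. Moreover,

$$
(K\mu\zeta_i)^2=T_i(T_{\min}+T_{\max})-T_{\min}T_{\max}=T_i^2+(T_i-T_{\min})(T_{\max}-T_i)\ge T_i^2 .
$$

Hence $\mu\zeta_i\ge T_i/K$, and multiplying (9) by $\mu$ gives (12). ∎

**Remark 3 (Noise scale).** The constants in (9) and (12) do not change when all $\sigma_i,\rho_i$ are multiplied by $\sqrt\epsilon$. Dividing $x$, $y$ and $Q$ by $\sqrt\epsilon$ undoes this scaling and preserves both $\mathcal C(k)$ and the Lipschitz constant of $p_{\mathrm e}$.

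### B. Individual Variances

**Theorem 2 (Covariance bound).** *On a linear network, every controller in $\mathcal C(k)$ satisfies*

$$
\liminf_{t\to\infty}\mathbb E(\ell^T\omega(t))^2\ge T_{\min}\,\ell^TM^{-1}\ell\qquad\text{for all }\ell\in\mathbb R^n.
$$

*Proof.* Let $\ell\ne0$ and $a:=\ell^TM^{-1}\ell$. The point $x^\dagger:=(0,M^{-1}\ell)$ has $H(x^\dagger)=a/2$. By LaSalle's principle it satisfies the hypothesis of Lemma 4, which supplies a path $\xi$.

Apply Lemma 3 to $\alpha\xi$ with $\alpha>0$. Since $p_{\mathrm e}$ is linear, (7) gives $\|h\|_t^2\le\alpha^2I_t$. Here $I_t$ is deterministic, does not depend on $\alpha$, and satisfies $I_t\le a/T_{\min}+o(1)$. Consequently $\mathbb EZ_t=1$ and $\mathbb EZ_t^2\le e^{\alpha^2I_t}$.

Let $Y:=\ell^T\omega(t)$, which we may assume square integrable. By (8), $\mathbb EY=\mathbb E[Z_t(Y+\alpha a)]$. Thus

$$
\alpha^2a^2=\big(\mathbb E[(Z_t-1)Y]\big)^2\le\big(e^{\alpha^2I_t}-1\big)\,\mathbb EY^2 .
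$$

Letting $\alpha\to0$ gives $\mathbb EY^2\ge a^2/I_t$. Now let $t\to\infty$. ∎

For unrestricted controllers, this bound can also be derived from Kalman–Bucy filtering. The proof above covers gain-limited nonlinear controllers as well.

### C. Limit Violations

An inverter could improve an angle margin by redispatching power to unload a line. To exclude this, we say that a family of controllers indexed by $\epsilon$ *holds the operating point* if, for each $t$, $\sup_{s\le t}|\omega(s)|\to0$ in probability as $\epsilon\to0$. DC and iDroop have this property by Grönwall's inequality. In statements about $\pi_\epsilon$, the temperatures are those of the unscaled system.

**Theorem 3 (Lower bound on the violation probability).** *On an AC network, every family in $\mathcal C(k)$ that holds the operating point satisfies*

$$
\lim_{t\to\infty}\ \liminf_{\epsilon\to0}\ \epsilon\log\pi_\epsilon(t)\ \ge\ -\frac\Delta{T_{\min}} .
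$$

*Proof.* The outer limit exists because $\pi_\epsilon(t)$ is nondecreasing in $t$. Strict convexity and $\vartheta<\pi/2$ imply $\Delta<\min_{\partial\Theta}U$.

Fix $\eta>0$. Multiplying a minimizer of $H$ on $\partial\mathcal S$ by a factor slightly above one gives a point $x^\dagger\notin\mathcal S$ with

$$
\theta^\dagger\in\operatorname{int}\Theta,\qquad H(x^\dagger)<\min_{\partial\Theta}U,\qquad H(x^\dagger)\le\Delta+\eta T_{\min}.
$$

The relaxation in Lemma 4 has too little energy to reach $\partial\Theta$, so it converges to zero modulo rotations by LaSalle's principle. Fix a large $t$, take $\xi$ from Lemma 4, and apply Lemma 3 to the scaled system.

The function $u$ in that lemma differs from $M\ddot\xi-D\dot\xi+\nabla U(\xi)$ by at most $C|\theta|$. Also, $\sup_{s\le t}|x(s)|\to0$ in probability. Since $\mathcal S$ is closed and invariant under rotations, with probability tending to one we have

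$$
x(t)+(\xi,\dot\xi)(t)\notin\mathcal S\qquad\text{and}\qquad \frac\epsilon2\|h\|_t^2\le\frac\Delta{T_{\min}}+2\eta .
$$

By (7), $\epsilon\|h\|_t^2$ has a deterministic bound independent of $\epsilon$. Therefore $\epsilon\int_0^th^T\mathrm dB\to0$ in mean square. With probability tending to one, the shifted state thus lies outside $\mathcal S$ and $\epsilon\log Z_t\ge-\Delta/T_{\min}-3\eta$.

Apply (8) to the indicator of the complement of $\mathcal S$. This gives $\liminf_{\epsilon\to0}\epsilon\log\pi_\epsilon(t)\ge-\Delta/T_{\min}-3\eta$, and $\eta$ was arbitrary. ∎

## V. Optimality of Droop Control and iDroop

We now evaluate DC on the same three metrics and then pass to iDroop. All networks in this section are lossless. Under DC,

$$
m_i\,\mathrm d\omega_i=-\big(D_i\omega_i+\partial_iU(\theta)\big)\mathrm dt+\sigma_i\,\mathrm dW_i-k_i\rho_i\,\mathrm dV_i .
$$

The noise at bus $i$ has intensity $2D_iT_i$. Itô's formula gives

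$$
\mathrm dH=(J^\star-\omega^TD\omega)\,\mathrm dt+\mathrm dN,\qquad \mathrm d\langle N\rangle=2\sum_iD_iT_i\omega_i^2\,\mathrm dt, \tag{13}
$$

where $N$ is a martingale. For linear networks, the fact that a damping-weighted variance does not depend on the lines is known from [3].

### A. Weighted Frequency Variance

The next theorem is the main result.

**Theorem 4 (Optimality of DC).** *On a lossless network, DC satisfies $J(\tau)\le J^\star$ for every admissible horizon. Consequently:*

- *On a linear or unloaded AC network,*

$$
\frac{2\sqrt\kappa}{1+\kappa}\,J^\star\ \le\ \inf_{\mathcal K\in\mathcal C(k)}\bar J\ \le\ \bar J_{\mathrm{DC}}\ \le\ J^\star .
$$

*If $\kappa=1$, DC is exactly optimal in $\mathcal C(k)$. If also $k=\nu^\star$, it is optimal among all controllers.*

- *On any AC network, the cost of any controller in $\mathcal C(k)$ over a horizon of mean $\bar\tau$ is at least $1/K-C/\sqrt{\bar\tau}$ times the cost of DC over any admissible horizon.*

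*Proof.* Integrate (13) up to $\min\{\tau,t\}$. Since $H$ starts at zero and is nonnegative at that time,

$$
\mathbb E\int_0^{\min\{\tau,t\}}\omega^TD\omega\,\mathrm ds\le J^\star\,\mathbb E\min\{\tau,t\}.
$$

Monotone convergence gives $J(\tau)\le J^\star$. Both consequences follow from Corollary 2. ∎

Neither $D_i$ nor $T_i$ involves inertia. When $\kappa=1$, the optimal cost is therefore $T_1\sum_iD_i/m_i$, and halving all physical inertias doubles it. No form of inertia emulation from the measurements in (1) can offset this loss.

**Remark 4 (Turbines).** Suppose bus $i$ also receives a turbine power $q_{\mathrm t,i}$ with $\|q_{\mathrm t,i}\|_t\le\gamma D_i\|\omega_i\|_t$ for all $t$, where $\gamma<1$. The turbines of [1], with any deadband, satisfy this inequality with $\gamma=\max_i r_{\mathrm t,i}^{-1}/D_i$.

In Lemma 2, add $q_{\mathrm t,i}/\sigma_i$ to $h_i^W$, which leaves (6) unchanged. Since $\sigma_i^2\ge D_iT_i$, the square root in (4) is multiplied by at most $1+\gamma$. The lower bound (12) is therefore divided by $(1+\gamma)^2$. In (13), the mean turbine work rate is at most $\gamma J$, so DC satisfies $J(\tau)\le J^\star/(1-\gamma)$. For $k=\nu^\star$ and the representative parameters of the noise simulation in [1], $\gamma\approx1.3\times10^{-4}$.

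### B. Individual Variances

**Theorem 5 (Exact optimality on linear networks).** *On a linear network, DC satisfies $\mathbb E[\omega(t)\omega(t)^T]\preceq T_{\max}M^{-1}$ for all $t$, and $\bar J_{\mathrm{DC}}=J^\star$. Moreover:*

- *If $\kappa=1$, DC minimizes $\liminf_{t\to\infty}\mathbb E(\ell^T\omega(t))^2$ over $\mathcal C(k)$ for all $\ell$ simultaneously.*
- *If $k=\nu^\star$, DC minimizes $\bar J$ over all controllers if and only if $\kappa=1$.*

*Proof.* Modulo rotations, the closed loop is a stable linear system. Its covariance increases with the initial covariance and with the noise intensities. If the intensities are raised to $2D_iT_{\max}$, the Gaussian density proportional to $e^{-H/T_{\max}}$ is invariant, and its frequency covariance is $T_{\max}M^{-1}$. This proves the covariance bound. It also shows that $\mathbb EH$ is bounded, so (13) gives $J(t)\to J^\star$.

The first item now follows from Theorem 2, and sufficiency in the second from Theorem 4.

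For necessity, let $\hat\omega$ be the Kalman–Bucy estimate of $\omega$. The error covariance is the same under all linear controllers, and

$$
\mathbb E\omega_i^2=\mathbb E(\omega_i-\hat\omega_i)^2+\mathbb E\hat\omega_i^2 .
$$

One linear controller keeps $\hat\omega\equiv0$, by choosing $\mathrm dQ$ to cancel the other terms in the filter equation for $M\hat\omega$. If DC is optimal, it must therefore satisfy

$$
\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E|\hat\omega|^2\,\mathrm ds=0 .
$$

The innovation $y-\int\hat\omega\,\mathrm ds$ is a Brownian motion with intensity $R:=\operatorname{diag}(\rho_i^2)$. Test $\mathrm dy$ against translates of a compactly supported function, on windows tending to infinity where $\int\mathbb E|\hat\omega|^2\to0$. It follows that the stationary measurement under DC has constant spectral density $R$.

Write $E(s):=Ms+L/s$, $D_0:=\operatorname{diag}(d_i)$, and $\Sigma:=\operatorname{diag}(\sigma_i^2)$. The transfer functions from power noise and sensor noise to the measurement are $(E+D)^{-1}$ and $(E+D)^{-1}(E+D_0)$. On the imaginary axis we thus have

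$$
\Sigma+(E+D_0)R(E+D_0)^*=(E+D)R(E+D)^* .
$$

There $E^*=-E$. Since $k=\nu^\star$, we also have $\sigma_i^2=\rho_i^2(k_i^2+2d_ik_i)$ and $k_i\rho_i^2=T_i$. The identity reduces to the statement that $E$, and hence $L$, commutes with $\operatorname{diag}(T_i)$. So $T_i=T_j$ on every line, and connectivity gives $\kappa=1$. ∎

**Corollary 3 (The proportional $\mathcal H_2$ problem).** *On a linear network with the parameters of Remark 2, the minimum of $\liminf_{t\to\infty}\mathbb E|\omega(t)|^2$ over all controllers is*

$$
\frac{\kappa_\omega^2\nu_{\mathrm o}^\star}{m}\sum_i\frac1{f_i}.
$$

*Proof.* Apply Theorems 2 and 5 with $k=\nu^\star$, for which every $T_i$ equals $\kappa_\omega^2\nu_{\mathrm o}^\star$. ∎

This is the value approached by the iDroop tuning of [1, Theorem 7]. That tuning, found within a two-parameter family, is therefore asymptotically optimal among all causal controllers.

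### C. Limit Violations

**Theorem 6 (Violation probability under DC).** *On an AC network, DC satisfies*

$$
\pi_\epsilon(t)\le\exp\Big(-\frac\Delta{\epsilon T_{\max}}+t\sum_i\frac{D_i}{m_i}\Big).
$$

*If $\kappa=1$, DC therefore attains the exponent in Theorem 3.*

*Proof.* Use (13) with each $T_i$ replaced by $\epsilon T_i$. The drift of $\exp(H/(\epsilon T_{\max}))$, divided by its value, is

$$
\sum_i\frac{D_iT_i}{m_iT_{\max}}-\frac1{\epsilon T_{\max}}\sum_iD_i\Big(1-\frac{T_i}{T_{\max}}\Big)\omega_i^2\ \le\ \sum_i\frac{D_i}{m_i}.
$$

Thus $\exp\big(H/(\epsilon T_{\max})-t\sum_iD_i/m_i\big)$ is a nonnegative supermartingale starting at one. Leaving $\mathcal S$ requires $H$ to reach $\Delta$, and the maximal inequality gives the bound. ∎

In particular, DC has admissible horizons on a loaded AC network whose mean is at least of order $1/\epsilon$. By Remark 3, the error term in Theorem 4 vanishes over horizons of that length as $\epsilon\to0$.

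### D. Steady-state Effort Share

The gain $\nu_i^\star$ may be far larger than the steady-state gain an operator wishes to assign to an inverter. The idea of [1] is to separate the two with iDroop, whose effort share is set by $r_i^{-1}$. The next result shows that this separation survives on nonlinear heterogeneous networks, uniformly in the horizon.

**Theorem 7 (iDroop with prescribed steady-state gains).** *Let the network be lossless, and fix $r_1,\dots,r_n>0$ and $\theta_{\max}<\infty$. There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$, iDroop satisfies*

$$
J(\tau)\le J^\star+C\sqrt\delta
$$

*for every admissible horizon on which $\max_{i,j}|\theta_{ij}|\le\theta_{\max}$. On an AC network with $\theta_{\max}=n\pi$, this includes all horizons up to the exit time from $\Theta$.*

*Proof.* By monotone convergence we may assume that $\tau$ is bounded. Write $[v]^2:=\mathbb E\|v\|_\tau^2/\bar\tau$. A realization of iDroop is

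$$
\mathrm dQ_i=-k_i\,\mathrm dy_i+(k_i-r_i^{-1})z_i\,\mathrm dt,\qquad \mathrm dz_i=\delta(\mathrm dy_i-z_i\,\mathrm dt).
$$

The energy balance (13) acquires the drift $\sum_i(k_i-r_i^{-1})\omega_iz_i$, so

$$
J(\tau)\le J^\star+C[\omega][z]. \tag{14}
$$

We bound $[z]$ by treating its differences and its common part separately.

Integration by parts gives

$$
z_i(t)=\rho_iv_i(t)+\delta\theta_i(t)-\delta^2\int_0^te^{-\delta(t-s)}\theta_i(s)\,\mathrm ds,\qquad \mathrm dv_i=\delta(\mathrm dV_i-v_i\,\mathrm dt).
$$

Itô's formula for $v_i^2$ shows that $[v_i]^2\le\delta/2$. The angle terms contribute at most $2\delta\theta_{\max}$ to $|z_i-z_j|$. Hence $[z_i-z_j]\le C\sqrt\delta$ for $\delta\le1$.

For the common part, let $\Xi:=\sum_i(\delta m_i\omega_i+D_iz_i)$. Since $\mathbf 1^T\nabla U=0$,

$$
\mathrm d\Xi=-\delta\sum_i(d_i+r_i^{-1})z_i\,\mathrm dt+\delta\sum_i(\sigma_i\,\mathrm dW_i+d_i\rho_i\,\mathrm dV_i).
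$$

Set $a:=\sum_i(d_i+r_i^{-1})/\sum_iD_i>0$ and write $\sum_i(d_i+r_i^{-1})z_i=a\Xi+g$. The remainder $g$ is a fixed linear combination of the $z_i-z_j$ and the $\delta\omega_i$. Therefore $[g]\le C(\sqrt\delta+\delta[\omega])$.

Itô's formula for $\Xi^2$ gives $a[\Xi]^2\le[\Xi][g]+C\delta$. Thus $[\Xi]$, and then $[z]$, is at most $C(\sqrt\delta+\delta[\omega])$. Since $[\omega]^2\le CJ(\tau)$, inequality (14) becomes

$$
J(\tau)\le J^\star+C\sqrt{\delta J(\tau)}+C\delta J(\tau).
$$

For small $\delta$, this implies the claim. ∎

## VI. A Two-bus Illustration

The factor $K$ grows slowly, since $K=1+(\kappa-1)^2/8+O((\kappa-1)^3)$ near $\kappa=1$. Table I lists some values.

**Table I. Largest excess of locally tuned DC over the optimal weighted variance**

| $\kappa$ | 1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| $K-1$ | 0 | 2.1% | 6.1% | 25% | 74% |

Two strongly coupled buses already approach these values.

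**Theorem 8 (Sharpness).** *For every $\kappa\ge1$, the supremum of $\bar J_{\mathrm{DC}}/\inf_{\mathcal K}\bar J$ over linear two-bus systems with $k=\nu^\star$ and temperature ratio $\kappa$ equals $K$.*

*Proof.* Theorem 4 gives the upper bound. For the lower bound, take a line of weight $b$ and

$$
m_i=1,\qquad d_i=0,\qquad \sigma_1=\rho_1=1,\qquad \sigma_2=\rho_2=\sqrt\kappa .
$$

Then $\nu_i^\star=D_i=1$, $T_1=1$, $T_2=\kappa$, and $\bar J_{\mathrm{DC}}=J^\star=1+\kappa$.

Compare this with droop gains $\sqrt\kappa$ at bus 1 and $1/\sqrt\kappa$ at bus 2. Both buses then receive noise of intensity $J^\star$. Let $P_1,P_2$ be their stationary variances. Stationarity of $\mathbb E\theta_{12}^2$ gives $\mathbb E[\theta_{12}\omega_1]=\mathbb E[\theta_{12}\omega_2]=:c$. Stationarity of $\mathbb E\omega_1^2$, $\mathbb E\omega_2^2$, and $\mathbb E[\theta_{12}(\omega_1+\omega_2)]$ gives

$$
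\sqrt\kappa\,P_1+bc=\frac{J^\star}2,\qquad \frac{P_2}{\sqrt\kappa}-bc=\frac{J^\star}2,\qquad P_1-P_2=2Kc .
$$

Solving these equations, we find

$$
\bar J=P_1+P_2=J^\star\,\frac{K^2+b}{K(1+b)}.
$$

This tends to $J^\star/K$ as $b\to\infty$. ∎

The competing controller shifts gain toward the better sensor. For $\kappa>1$ this helps only when $b>K$, so the improvement requires knowledge of the network.

## VII. Conclusions

For swing networks with white power and frequency measurement noise, we have bounded what any causal inverter controller can achieve. On lossless networks with equal bus noise temperatures, local droop attains the bound on the damping-weighted variance, with a finite-horizon correction on loaded AC networks. With unequal temperatures it loses at most the sharp factor $(1+\kappa)/(2\sqrt\kappa)$. The same guarantees hold under local gain limits. While angle differences stay bounded, iDroop approaches them with freely chosen steady-state gains.

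Our nonlinear optimality result concerns the weights $D_i$, and we do not claim it for other weights. The variance lower bound also holds on lossy networks, but we have not shown that it can be attained there. Colored noise and inverters that measure power remain to be studied.

## References

[1] Y. Jiang, R. Pates, and E. Mallada, "Dynamic droop control in low-inertia power systems," arXiv:1908.10983, 2019.

[2] F. Paganini and E. Mallada, "Global analysis of synchronization performance for power systems: Bridging the theory-practice gap," arXiv:1905.06948, 2019.

[3] B. K. Poolla, S. Bolognani, and F. Dörfler, "Optimal placement of virtual inertia in power grids," *IEEE Trans. Autom. Control*, vol. 62, no. 12, 2017.

[4] H. Flamme, E. Tegling, and H. Sandberg, "Performance limitations of distributed integral control in power networks under noisy measurements," arXiv:1709.08893, 2017.

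[5] Y. Jiang, E. Cohn, P. Vorobev, and E. Mallada, "Storage-based frequency shaping control," arXiv:2005.12470, 2020.

[6] Y. Jiang, H. Min, and B. Zhang, "Oscillations-aware frequency security assessment via efficient worst-case frequency nadir computation," arXiv:2402.16765, 2024.

[7] R. Pates, "Passive and reciprocal networks: From simple models to simple optimal controllers," arXiv:2201.12228, 2022.

[8] J. Lindberg and R. Pates, "On the $H_2$ optimal control of uniformly damped mass-spring systems," preprint, 2023.

[9] H. Sandberg, J.-C. Delvenne, N. J. Newton, and S. K. Mitter, "Maximum work extraction and implementation costs for nonequilibrium Maxwell's demons," *Phys. Rev. E*, vol. 90, 042119, 2014.

[10] J. M. Horowitz and H. Sandberg, "Second-law-like inequalities with information and their interpretations," arXiv:1409.5351, 2014.

[11] "Precision and cost of feedback cooling," arXiv:2508.12875, 2025.

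[12] K. Kumasaki, T. Yada, K. Funo, and T. Sagawa, "Thermodynamic approach to quantum cooling limit of continuous Gaussian feedback," arXiv:2503.04270, 2025.

[13] V. Pacelli and E. A. Theodorou, "Fundamental limits for sensor-based control via the Gibbs variational principle," arXiv:2603.18454, 2026.

[14] M. Chertkov, "How suboptimal is my stochastic network controller allowed to be? Completion certificates with application to power grids hosting AI data centers," arXiv:2610.03275, 2026.

[15] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[16] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, 1976.

[17] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

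[18] C. L. DeMarco and A. R. Bergen, "A security measure for random load disturbances in nonlinear power system models," *IEEE Trans. Circuits Syst.*, vol. 34, no. 12, 1987.

[19] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed. Springer, 2001.
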